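# Low-Rate MiniBatch: The Wall Time Limit of Distributed Stochastic Convex Optimization over Slow Links

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adding nodes to a distributed learning system shortens the time spent computing gradients, until communication sets a floor. For standard methods, that floor is the number of iterations multiplied by the time needed to transmit a vector. We show that the true floor is polynomially lower. Suppose a link needs $\rho$ epochs to carry one bit per coordinate. With enough nodes, our method, *Low-Rate MiniBatch*, reaches accuracy $\epsilon$ in $O(\epsilon^{-1/2}+\rho\,\epsilon^{-1/3})$ epochs for smooth convex objectives and $O(\epsilon^{-2}+\rho\,\epsilon^{-2/3})$ epochs for Lipschitz ones. The standard bounds are $\rho\,\epsilon^{-1/2}$ and $\rho\,\epsilon^{-2}$. The method is rate-limited in both directions and tolerates stragglers. We also prove an information-theoretic converse for arbitrary codes, local updates and topologies. In high dimension, and above an explicit level of gradient noise, it matches the bandwidth terms up to a universal constant.

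## 1 Introduction

Synchronous distributed optimization alternates between computing gradients and exchanging them. Ferdinand et al. (2019) argued that such systems should be judged by wall time. Their Anytime MiniBatch (AMB) method fixes the duration of both phases, so that a slow processor cannot delay an epoch. Its communication phase, however, must be long enough to carry whole vectors. For a large model this phase dominates, and adding nodes does not shorten it.

This raises a basic question: how fast can a network learn when nodes are plentiful and every link has a fixed rate? Traffic from the nodes is easy to reduce, because independent compression errors average out. Traffic to the nodes is the obstacle. A node needs to know where to evaluate its gradient, and that point changes in every iteration. It therefore appears that each iteration must deliver a new vector.

We show that this is unnecessary. Our method, *Low-Rate MiniBatch* (LMB), moves along a path that the nodes can almost predict. Over a fraction $1/k$ of the run, the path departs from its prediction by about $k^{-3/2}$ times the radius of the domain. Each node receives this small departure through a low-rate code whose error is exactly Gaussian and independent across nodes. Such errors only smooth the objective, so acceleration does not amplify them.

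Let the objective be $L$-Lipschitz and $K$-smooth, let the domain have radius $D$, and define

$$
R=\min\Big\{\Big(\frac{LD}{\epsilon}\Big)^{2},\Big(\frac{KD^2}{\epsilon}\Big)^{1/2}\Big\},\qquad
V=\min\Big\{\Big(\frac{LD}{\epsilon}\Big)^{2/3},\Big(\frac{KD^2}{\epsilon}\Big)^{1/3}\Big\}. \tag{1}
$$

Here $R$ is the classical number of iterations. LMB performs $O(R)$ iterations while each link carries the equivalent of only $O(V)$ vectors. The expected number of epochs falls from order $\rho R$ to order $R+\rho V$. Our converse shows that no protocol improves the term $\rho V$, provided the dimension is large and a single node needs at least $\rho V^3$ epochs to average out the gradient noise. Below this noise level our bounds do not match.

## 2 Related work

Dekel et al. (2012) showed that minibatching can hide communication delay. Tsianos & Rabbat (2016), Nokleby & Bajwa (2017) and Ferdinand et al. (2019) developed this approach for consensus networks and stragglers. Woodworth et al. (2018; 2021) determined how many rounds are necessary when messages are unrestricted. The term $R$ in our bounds is theirs. Our contribution is the term $\rho V$.

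For compression in both directions, Condat et al. (2026) obtain total communication $\tilde O(d\sqrt\kappa)$ in dimension $d$ at condition number $\kappa$. They observe that uncompressed acceleration achieves the same order. Their nodes hold different objectives, whereas ours sample from one distribution. For nonconvex problems, Tyurin (2025) proves that random sparsification cannot remove the downlink bottleneck, and Tyurin (2026) treats general bandwidth-limited networks. Gruntkowska et al. (2024) and Begunov & Tyurin (2026) obtain nonconvex gains under additional structure. Our gain holds for every convex Lipschitz objective.

The unconditional bit lower bounds of Tsitsiklis & Luo (1987) and Korhonen & Alistarh (2021) grow logarithmically in $1/\epsilon$. The multi-round bounds of Arjevani & Shamir (2015) restrict the operations a node may perform. These works also concern nodes with different objectives.

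We use several existing ideas:

- The update builds on accelerated stochastic approximation (Lan, 2012) and randomized smoothing (Duchi et al., 2012). Its anchor resembles the snapshot term of Allen-Zhu (2017).
- Node-specific downlink compression appears in Philippenko & Dieuleveut (2021).
- Lemma 1 is a form of channel simulation (Harsha et al., 2010; Li & El Gamal, 2018). Hegazy et al. (2024) observed that such compression can implement smoothing.
- The hard instance combines the chain of Nemirovski (1994) with a variant of the wall of Bubeck et al. (2019).
- The exponent $2/3$ has the same geometric origin as in acceleration with a ball oracle (Carmon et al., 2020), although we use no such oracle.

## 3 System model and algorithm

The goal is to minimize $F(w)=\mathbb E_x[f(w,x)]$ over $W\subseteq\mathbb R^d$. A *gradient evaluation* at $w\in\mathbb R^d$ draws a fresh sample $x$ and reveals only $\nabla f(w,x)$.

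There are $n$ nodes and a hub. The hub draws no samples. As in AMB, an epoch consists of $T$ seconds of computation followed by $T_c$ seconds of communication. In epoch $t$, node $i$ can complete $b_i(t)\le b$ evaluations at adaptively chosen points. The numbers $b_i(t)$ may be zero and are not known in advance. They are independent of the samples and of the protocol's randomness, so we treat them as fixed.

During communication, each node sends $B$ bits to the hub. The hub then sends $B$ bits to each node, and these may differ across nodes. We set $\rho=\lceil d/B\rceil$. Shared randomness is available, and computation other than gradient evaluation is free.

Eventually the hub outputs a point $\hat w\in W$. A protocol is *$\epsilon$-accurate in $\tau$ epochs* if, on every instance, $\mathbb E F(\hat w)-\min_WF\le\epsilon$ and the expected number of epochs is at most $\tau$. Its expected wall time is then at most $\tau(T+T_c)$.

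LMB communicates through noisy copies. A *copy of $u$ at level $r$* is a vector $\tilde u=u+r\zeta$, where $\zeta\sim\mathcal N(0,I/d)$ is independent of the past. A copy is cheap to send if the receiver has a good prediction of $u$ (Lemma 1).

The method runs $k$ stages of $m$ steps, for $N=mk$ steps in total. A step may occupy several epochs. The parameters $k,q,\beta,\Delta,G$ are set in Sec. 4.1. The hub maintains points $z_s$ and one *anchor* $c_j$ per stage, starting from $z_0=c_1=0$. Let

$$
a_s=s^2,\quad A_s=\sum_{l=1}^s a_l,\quad \Sigma_s=\sum_{l=1}^s a_lz_l,\quad
w_s=\frac{\Sigma_{s-1}+a_sz_{s-1}}{A_s},\quad y_s=\frac{\Sigma_s}{A_s}.
$$

We describe step $s$ of stage $j$, writing $s_0=(j-1)m$, so that $s_0<s\le s_0+m$.

**Downlink Phase:** Each node receives its own independent copies of the following vectors. Initially $\tilde c_1=\tilde\Sigma_0=0$.

| Vector | Sent | Level | Prediction |
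|---|---|---|---|
| $c_j$ | at the start of stage $j\ge2$ | $\Delta$ | $\tilde c_{j-1}$ |
| $\Sigma_{s_0}$ | at the start of stage $j\ge2$ | $ma_{s_0}\Delta$ | $\tilde\Sigma_{s_0-m}+(A_{s_0}-A_{s_0-m})\tilde c_{j-1}$ |
| $z_{s-1}$ | at every step | $\sqrt m\,\Delta$ | $\tilde c_j$ |

**Compute Phase:** Each node forms

$$
\tilde w_s=\frac1{A_s}\Big(\tilde\Sigma_{s_0}+\sum_{l=s_0+1}^{s-1}a_l\tilde z_l+a_s\tilde z_{s-1}\Big). \tag{2}
$$

This is $w_s$ plus isotropic Gaussian noise. The node adds independent Gaussian noise to bring the level up to $r_s=7m\Delta/s$. It then evaluates gradients at the resulting point for one compute phase and averages them to obtain a vector $g$.

**Uplink Phase:** Each node that completed at least $b'$ evaluations reports to the hub. It sends $\nu=\max\{1,\lceil\|g\|/G\rceil\}$ and a copy of $g$ at level $\sqrt m\,\nu G$, with prediction zero. The hub *uses* the $q$ reporting nodes of smallest index that it has not yet used in this stage. Let $g_s$ be the average of their copies.

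**Update Phase:** The hub computes

$$
z_s=\arg\min_{z\in W}\Big\{a_s\langle g_s,z\rangle+\frac\beta2\|z-z_{s-1}\|^2+\frac{\beta}{2m}\|z-c_j\|^2\Big\}. \tag{3}
$$

At the end of the stage, it sets $c_{j+1}$ to the average of that stage's $m$ points $z_s$. The final output is $y_N$.

## 4 Analysis

### 4.1 Preliminaries

We assume that $F$ is convex and $L$-Lipschitz on $\mathbb R^d$, with a $K$-Lipschitz gradient. The value $K=\infty$ is allowed, in which case gradients are read as subgradients. Gradient evaluations are unbiased and have variance at most $\sigma^2$. The set $W$ is closed and convex, contains $0$, and lies in the ball of radius $D$ about $0$. Let $w^*$ minimize $F$ over $W$.

We take $\epsilon$ small enough that $V\ge1$, so that $V\le R\le V^3$. The letters $c$ and $C$, without subscripts, denote positive universal constants. The only requirement on stragglers is the following.

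**Assumption 1.** In every epoch, at least $n'$ nodes can complete at least $b'\ge1$ evaluations. These nodes may change from epoch to epoch.

Define

$$
G^2=L^2+\frac{\sigma^2}{b'},\qquad n_0=\frac{G^2D^2}{\epsilon^2R}\ge1.
$$

Order $n_0$ nodes suffice for uncompressed minibatching to finish in $O(R)$ iterations. Given an integer $1\le m\le R/V$, we choose

$$
k=\Big\lceil\frac{2304R}{m}\Big\rceil,\quad q=\lceil2mn_0\rceil,\quad
\beta=\frac{\epsilon N^3}{24D^2},\quad \Delta=\frac D{\sqrt k},\quad
\Lambda=\ln\frac{20nNLD}{\epsilon}. \tag{4}
$$

**Lemma 1.** *Suppose the sender knows $u$, and both parties know a prediction $p$, a level $r>0$ and a positive integer $M\ge d\|u-p\|^2/r^2$. One message lets both parties obtain the same copy of $u$ at level $r$. Its length exceeds $13(M+\Lambda)$ bits with probability at most $e^{-\Lambda}$.*

Lemma 1 is proved in App. A. Each transmission of LMB is given a *slot* of $C(M+\Lambda)$ bits, rounded up to whole epochs. On the downlink, the hub takes the least $M$ that is valid for all nodes and announces it in a header. On the uplink, $M=\lceil d/m\rceil$. If any message overflows its slot, the protocol stops and outputs $0$.

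We analyze the *ideal run*, which has the same slots but in which every message is delivered. The real and ideal runs agree unless an overflow occurs.

### 4.2 Convergence and path analysis

Let $F_s(w)=\mathbb E F(w+r_s\zeta)$, where $\zeta\sim\mathcal N(0,I/d)$. The next lemma says that the hub sees unbiased gradients of these smoothed objectives.

**Lemma 2.** *Let Assumption 1 hold with $n'\ge3m^2n_0$. In the ideal run, $q$ unused nodes report at every step. Conditionally on $g_1,\dots,g_{s-1}$, the vector $g_s$ has mean $\nabla F_s(w_s)$ and variance at most $5mG^2/q$.*

**Lemma 3.** *Under the same hypothesis, with $j(s)$ denoting the stage of step $s$, the ideal run satisfies*

$$
\mathbb E F(y_N)-F(w^*)\le\frac\epsilon2,\qquad
\mathbb E\sum_{s=1}^N\|z_s-c_{j(s)}\|^2\le8N\Delta^2.
$$

These lemmas are proved in Apps. B and C. The second inequality is the purpose of the anchor. It keeps $z_s$ within about $\Delta$ of its prediction, so a copy at level $\sqrt m\Delta$ costs about $d/m$ bits.

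**Theorem 4.** *Let $1\le m\le R/V$ be an integer. Suppose Assumption 1 holds with $n'\ge3m^2n_0$, and $B\ge\ln(2nLD/\epsilon)$. Then LMB is $\epsilon$-accurate in*

$$
C\Big(R+\frac{\rho R}{m}\Big)
$$

*epochs. For $m=\min\{\rho,\lfloor R/V\rfloor\}$, this is $O(R+\rho V)$.*

Theorem 4 is proved in App. D. It holds in every dimension. Increasing the number of nodes by a factor of order $m^2$ reduces the traffic on each link by a factor $m$, until $m$ reaches $R/V$.

### 4.3 Converse

Let

$$
S=\frac{\sigma^2D^2}{b\epsilon^2}.
$$

This is the number of epochs in which one node, at full speed, collects the $\sigma^2D^2/\epsilon^2$ samples dictated by the noise.

**Theorem 5.** *Let $W$ be the ball of radius $D$. Suppose that $\min\{V,(S/\rho)^{1/3}\}\ge512$ and $d\ge CR^4\ln(nb\rho R)$. If a protocol is $\epsilon$-accurate in $\tau$ epochs, then:*

1. *$\tau\ge c\,\rho\min\{V,(S/\rho)^{1/3}\}$.*
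2. *$\tau\ge cR$, if $b=1$ or $S\ge R^3$.*
3. *$\tau\ge c\min\{R,S\}/\ln(nR)$.*

Theorem 5 is proved in App. E. Part 1 is the new bound. Parts 2 and 3 are versions of the round bounds of Woodworth et al. (2018; 2021), which we include because they follow from the same construction.

The proof uses only the fact that each node *receives* at most $B$ bits per epoch. Those bits may be computed from the entire history of the system. The theorem therefore covers unlimited uplinks and fully distributed networks of any topology, as long as each node's total incoming traffic obeys this limit. In Part 1 the noise is additive, so every sample loss is itself convex and $K$-smooth.

## 5 Wall time analysis

Combining Theorems 4 and 5 gives the following.

**Corollary 6.** *Let $W$ be the ball of radius $D$, and suppose that $V\ge512$ and $S\ge\rho V^3$. Let Assumption 1 hold with $n'\ge3\rho^2n_0$, and let $B$ and $d$ satisfy the conditions of Theorems 4 and 5. If $b=1$, or $S\ge R^3$, or $\rho V\ge R$, then the optimal expected wall time is*

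$$
\Theta\big((R+\rho V)(T+T_c)\big).
$$

*In the remaining cases, this holds up to a factor $O(\ln(nR))$.*

The conditions on $B$ and $d$ are met by increasing both at a fixed ratio.

For comparison, consider protocols whose nodes act on received data only once every $\rho$ epochs. These include minibatch and local-update methods that wait for whole vectors. Merge each block of $\rho$ epochs into one, which replaces $S$ by $S/\rho\ge V^3\ge R$. Part 3 of Theorem 5 then shows that such protocols need $\Omega(\rho R/\ln(nR))$ epochs. Up to this logarithm, LMB is faster than all of them by a factor of order $\min\{\rho,R/V\}$.

For a smooth example, take $\sigma=L=KD$ and $b=1$, and write $\kappa=KD^2/\epsilon$. The noise condition becomes $\kappa\ge\rho$, and the optimal number of epochs is $\Theta(\kappa^{1/2}+\rho\kappa^{1/3})$. Bandwidth is the bottleneck for $\rho\le\kappa\le\rho^6$. Beyond that range, slow links cost only a constant factor compared with unlimited links.

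For nonsmooth objectives, the noise condition is $\sigma^2\ge b\rho L^2$. The gain over exchanging whole vectors is of order $\min\{\rho,(LD/\epsilon)^{4/3}\}$.

## 6 Conclusion

In a large network, the number of iterations and the number of vectors each link must carry obey different laws. We showed that the second number is $V$, by giving an algorithm and a matching converse.

Three questions remain open. First, our bounds do not match when $S<\rho V^3$, where a node's own samples may substitute for communication. Second, LMB discards many gradients, and we do not know the least number of nodes that attains the optimal time. Third, our converse covers networks without a hub, but our algorithm uses one.

## References

- Z. Allen-Zhu. Katyusha: The first direct acceleration of stochastic gradient methods. STOC, 2017.
- Y. Arjevani and O. Shamir. Communication complexity of distributed convex learning and optimization. NeurIPS, 2015.
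- K. Ball. An elementary introduction to modern convex geometry. In *Flavors of Geometry*, 1997.
- G. Begunov and A. Tyurin. Scalable distributed stochastic optimization via bidirectional compression: Beyond pessimistic limits. arXiv:2605.07795, 2026.
- S. Bubeck, Q. Jiang, Y. T. Lee, Y. Li and A. Sidford. Complexity of highly parallel non-smooth convex optimization. NeurIPS, 2019.
- Y. Carmon, A. Jambulapati, Q. Jiang, Y. Jin, Y. T. Lee, A. Sidford and K. Tian. Acceleration with a ball optimization oracle. NeurIPS, 2020.
- L. Condat, A. Maranjyan and P. Richtárik. BiCoLoR: Communication-efficient optimization with bidirectional compression and local training. arXiv:2601.12400, 2026.
- O. Dekel, R. Gilad-Bachrach, O. Shamir and L. Xiao. Optimal distributed online prediction using mini-batches. JMLR, 2012.
- J. Duchi, P. Bartlett and M. Wainwright. Randomized smoothing for stochastic optimization. SIAM J. Optim., 2012.
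- N. Ferdinand, H. Al-Lawati, S. Draper and M. Nokleby. Anytime MiniBatch: Exploiting stragglers in online distributed optimization. ICLR, 2019. arXiv:2006.05752.
- K. Gruntkowska, A. Tyurin and P. Richtárik. Improving the worst-case bidirectional communication complexity for nonconvex distributed optimization under function similarity. NeurIPS, 2024.
- P. Harsha, R. Jain, D. McAllester and J. Radhakrishnan. The communication complexity of correlation. IEEE Trans. Inf. Theory, 2010.
- M. Hegazy, R. Leluc, C. T. Li and A. Dieuleveut. Compression with exact error distribution for federated learning. AISTATS, 2024.
- J. Korhonen and D. Alistarh. Towards tight communication lower bounds for distributed optimisation. NeurIPS, 2021.
- G. Lan. An optimal method for stochastic composite optimization. Math. Program., 2012.
- C. T. Li and A. El Gamal. Strong functional representation lemma and applications to coding theorems. IEEE Trans. Inf. Theory, 2018.
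- A. Nemirovski. On parallel complexity of nonsmooth convex optimization. J. Complexity, 1994.
- M. Nokleby and W. Bajwa. Distributed mirror descent for stochastic learning over rate-limited networks. CAMSAP, 2017.
- C. Philippenko and A. Dieuleveut. Preserved central model for faster bidirectional compression in distributed settings. NeurIPS, 2021.
- K. Tsianos and M. Rabbat. Efficient distributed online prediction and stochastic optimization with approximate distributed averaging. IEEE Trans. Signal Inf. Process. Netw., 2016.
- J. Tsitsiklis and Z.-Q. Luo. Communication complexity of convex optimization. J. Complexity, 1987.
- A. Tyurin. Proving the limited scalability of centralized distributed optimization via a new lower bound construction. arXiv preprint, 2025.
- A. Tyurin. Optimality in decentralized optimization under bandwidth constraints. arXiv:2603.20735, 2026.
- B. Woodworth, J. Wang, A. Smith, B. McMahan and N. Srebro. Graph oracle models, lower bounds, and gaps for parallel stochastic optimization. NeurIPS, 2018.
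- B. Woodworth, B. Bullins, O. Shamir and N. Srebro. The min-max complexity of distributed stochastic convex optimization with intermittent communication. COLT, 2021.

## A Proof of Lemma 1

Let $\mu=\sqrt d\,(u-p)/(r\sqrt M)$, so that $\|\mu\|\le1$. If $Y_1,\dots,Y_M$ are independent with law $\mathcal N(\mu,I)$, then

$$
p+\frac r{\sqrt{dM}}\sum_{l=1}^M Y_l\sim\mathcal N(u,r^2I/d).
$$

It therefore suffices to convey each $Y_l$ using fresh randomness.

Let $Q=\mathcal N(0,I)$, and let $\psi(y)=\exp(\langle\mu,y\rangle-\|\mu\|^2/2)$ be the density of $\mathcal N(\mu,I)$ with respect to $Q$. The sender privately draws $Y'\sim\mathcal N(\mu,I)$, and then draws $H$ uniformly from $[0,\psi(Y')]$. It scans a shared i.i.d. sequence with law $Q$ and sends the index $J$ of the first vector satisfying $\psi\ge H$. Given $H$, both this vector and $Y'$ have law $Q(\,\cdot\mid\psi\ge H)$. Hence the selected vector has law $\mathcal N(\mu,I)$.

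If $\mu=0$, then $J=1$. Otherwise let $U(y)=Q(\psi\ge\psi(y))$, which is uniform on $[0,1]$ under $Q$. Given $(Y',H)$, the index $J$ is geometric with mean at most $1/U(Y')$. By Jensen's inequality and Cauchy–Schwarz,

$$
\mathbb E J^{1/4}\le\mathbb E_Q[\psi U^{-1/4}]
\le\big(\mathbb E_Q\psi^2\;\mathbb E_QU^{-1/2}\big)^{1/2}\le\sqrt{2e}<e.
$$

Markov's inequality now gives $\sum_l\ln J_l\le4(M+\Lambda)$, except with probability $e^{-\Lambda}$. The Elias gamma code represents $J$ with at most $1+2\log_2J\le1+3\ln J$ bits. On this event the total length is at most $13M+12\Lambda$. ∎

## B Proof of Lemma 2

At least $n'\ge3m^2n_0\ge mq$ nodes report at each step, and at most $(m-1)q$ have been used earlier in the stage. So $q$ unused nodes are available.

We next check that the compute phase is well defined. Equation (2) contains at most $m$ distinct copies $\tilde z_l$, each with coefficient at most $2a_s/A_s$. Since $a_s/A_s\le3/s$, the squared noise level of $\tilde w_s$ is at most

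$$
\frac{m^2a_s^2\Delta^2+4ma_s^2\cdot m\Delta^2}{A_s^2}\le\frac{45m^2\Delta^2}{s^2}\le r_s^2.
$$

By Lemma 1, the normalized errors $\zeta$ of all copies are i.i.d. The ideal run is a function of these errors, the locally added noise and the samples.

Slot lengths depend on the hub's iterates, on copies of anchors, and on copies of $\Sigma$ from earlier stages. They do not otherwise depend on the errors entering (2) in the current stage. Which nodes report depends only on the epoch. Thus a node's errors in (2) affect neither the iterates, nor the clock, nor the selection of nodes until that node is used.

By induction over the steps of a stage, conditionally on the past iterates, the earlier $g_l$, the clock and the selected set, the errors of the newly selected nodes keep their independent Gaussian laws. Their query points are therefore independent with law $\mathcal N(w_s,r_s^2I/d)$.

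Each of these nodes has $\mathbb Eg=\nabla F_s(w_s)$ and $\mathbb E\|g\|^2\le G^2$. Since $\nu\le1+\|g\|/G$, we have $\mathbb E\nu^2\le4$. The uplink thus adds centered noise of variance at most $4mG^2$. Averaging over the $q$ nodes proves the lemma. ∎

## C Proof of Lemma 3

Each $F_s$ is convex, $L$-Lipschitz and $K$-smooth. The levels $r_s$ decrease, so Jensen's inequality and these properties give

$$
F\le F_{s+1}\le F_s\le F+\min\{Lr_s,\;Kr_s^2/2\}. \tag{5}
$$

Write $\delta_s=z_s-z_{s-1}$, so that $y_s-w_s=a_s\delta_s/A_s$. Expand $F_s$ around $w_s$ and use $A_sy_s=A_{s-1}y_{s-1}+a_sz_s$. Convexity at $y_{s-1}$ and at $w^*$ then gives

$$
A_sF_s(y_s)\le A_{s-1}F_s(y_{s-1})+a_sF_s(w^*)+a_s\langle\nabla F_s(w_s),z_s-w^*\rangle+e_s, \tag{6}
$$

where

$$
e_s=\min\Big\{\frac{Ka_s^2}{2A_s}\|\delta_s\|^2,\;2La_s\|\delta_s\|\Big\}.
$$

For $s=1$, the term containing $A_0=0$ is absent. The optimality condition for (3) yields

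$$
\begin{aligned}
a_s\langle g_s,z_s-w^*\rangle\le{}&\frac\beta2\big(\|z_{s-1}-w^*\|^2-\|z_s-w^*\|^2-\|\delta_s\|^2\big)\\
&+\frac\beta{2m}\big(\|c_j-w^*\|^2-\|z_s-w^*\|^2-\|z_s-c_j\|^2\big).
\end{aligned} \tag{7}
$$

Insert (7) into (6), sum over $s$, and take expectations. The function values telescope by (5). We split each term $-\frac\beta2\|\delta_s\|^2$ into two halves, and show that each of the four remaining contributions is at most $\beta D^2$.

*Distances.* By convexity, $m\|c_{j+1}-w^*\|^2$ is at most the sum of $\|z_s-w^*\|^2$ over stage $j$. The distances to $w^*$ in both lines of (7) therefore telescope, to at most

$$
\frac\beta2\|z_0-w^*\|^2+\frac\beta2\|c_1-w^*\|^2\le\beta D^2.
$$

*Gradient noise.* Let $\xi_s=\nabla F_s(w_s)-g_s$. Lemma 2 gives $\mathbb E\langle\xi_s,z_{s-1}-w^*\rangle=0$ and $\mathbb E\|\xi_s\|^2\le5mG^2/q\le4\epsilon^2R/D^2$. Also,

$$
a_s\langle\xi_s,\delta_s\rangle-\frac\beta4\|\delta_s\|^2\le\frac{a_s^2\|\xi_s\|^2}\beta.
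$$

Since $\sum_sa_s^2\le N^5$ and $N\ge2304R$, the total contribution is at most

$$
\frac{4\epsilon^2RN^5}{\beta D^2}\le\beta D^2. \tag{8}
$$

*Curvature.* If $R=(KD^2/\epsilon)^{1/2}$, then $\beta\ge6KN\ge2Ka_s^2/A_s$, so $e_s\le\frac\beta4\|\delta_s\|^2$. Otherwise $L^2=\epsilon^2R/D^2$. In that case $e_s-\frac\beta4\|\delta_s\|^2\le4L^2a_s^2/\beta$, and (8) bounds the sum.

*Smoothing.* By (5) and $k\ge2304V$,

$$
\sum_sa_s\big(F_s(w^*)-F(w^*)\big)\le N^3\min\Big\{\frac{7LD}{k^{3/2}},\frac{49KD^2}{2k^3}\Big\}\le\frac{\epsilon N^3}{24}=\beta D^2.
$$

Together these estimates give

$$
A_N\,\mathbb E[F(y_N)-F(w^*)]+\frac\beta{2m}\,\mathbb E\sum_s\|z_s-c_{j(s)}\|^2\le4\beta D^2.
$$

Both terms on the left are nonnegative, since $y_N\in W$. The lemma follows from $A_N\ge N^3/3$ and $mD^2=N\Delta^2$. ∎

## D Proof of Theorem 4

*Accuracy.* Each link carries at most $4N$ copies and $N$ integers $\nu$. An integer $\nu$ fits in $O(\Lambda)$ bits unless $\nu>e^\Lambda$, which has probability at most $4e^{-2\Lambda}\le e^{-\Lambda}$. An overflow thus occurs with probability at most $5nNe^{-\Lambda}=\epsilon/(4LD)$. The output $0$ has error at most $LD$. By Lemma 3, the expected error is at most $\epsilon/2+\epsilon/4$.

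*Duration.* The real run is no longer than the ideal run. We bound the expected sum of the parameters $M$ over all slots of the latter. Let $Z_j$ be the sum of $\|z_s-c_j\|^2$ over stage $j$, and let $Z=\sum_jZ_j$. Lemma 3 gives $\mathbb EZ/(m\Delta^2)\le8k$.

First suppose that the predictions were formed from exact vectors instead of copies. With $s_0=(j-1)m$, Cauchy–Schwarz gives

$$
\|c_j-c_{j-1}\|^2\le\frac{Z_{j-1}}m,\qquad
\big\|\Sigma_{s_0}-\Sigma_{s_0-m}-(A_{s_0}-A_{s_0-m})c_{j-1}\big\|^2\le ma_{s_0}^2Z_{j-1}.
$$

Using $\|z_{s_0}-c_j\|^2\le2\|z_{s_0}-c_{j-1}\|^2+2Z_{j-1}/m$ at stage boundaries, we also have

$$
\sum_s\|z_{s-1}-c_{j(s)}\|^2\le4Z.
$$

Multiply each squared prediction error by $d$ and divide by the corresponding squared level. The total is $O(dZ/(m\Delta^2))$, whose expectation is $O(dk)$.

The actual predictions contain at most two additional error vectors. Their levels, relative to the level of the new copy, are at most $1$ at the start of a stage and $m^{-1/2}$ at a step. For $n$ normalized errors $\zeta_i$, we have

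$$
\mathbb E\max_i d\|\zeta_i\|^2\le4\ln\big(n\,\mathbb Ee^{\chi_d^2/4}\big)\le2d+4\ln n.
$$

These errors therefore add $O((k+N/m)(d+\ln n))$. The uplink and the rounding of $M$ add $O(Nd/m+N)$.

There are at most $4N$ slots, with expected total length $O(dk+N\Lambda)$. The expected number of epochs is thus

$$
O\Big(N+\frac{dk+N\Lambda}B\Big).
$$

Finally, $N=O(R)$ and $k=O(R/m)$. Since $R\le(LD/\epsilon)^2$, we also have $\Lambda=O(B)$. ∎

## E Proof of Theorem 5

The hard objective reveals a sequence of hidden directions. To discover the next direction, some node must query a point that is strongly correlated with the current one. Finding such a point requires order $d$ bits.

### E.1 The instance

Rescale so that $D=1$. Fix an integer $k\ge2$ and a slope $\lambda\in\{1,k\}$, and set

$$
\delta=\frac1{2k^{3/2}},\quad \eta=\frac1{16k^2},\quad \gamma=\frac\lambda{11k},\quad
\mu=\min\Big\{\frac\delta4,\frac{k\delta}{\lambda^2}\Big\},\quad \alpha=16\epsilon\sqrt k.
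$$

Let $v_1,\dots,v_k$ be uniformly random orthonormal vectors. Let $P_j$ be the projection onto the orthogonal complement of $v_1,\dots,v_j$. Define

$$
\begin{aligned}
h_i(w)&=(2k-i)\delta-\langle v_i,w\rangle,\\
\omega_j(w)&=\max\{\langle u,w\rangle:\ \|u\|\le1,\ |\langle u,v_i\rangle|\le\eta\text{ for all }i\le j\},\\
\phi_j&=\max\{h_1,\dots,h_j,\lambda\omega_j\},\\
\Phi_j(w)&=\min_y\Big\{\phi_j(y)+\frac{\|w-y\|^2}{2\mu}\Big\}.
\end{aligned}
$$

The Moreau envelope $\Phi_j$ is convex, $\lambda$-Lipschitz and $(1/\mu)$-smooth. It depends only on $v_1,\dots,v_j$. The objective $F=\alpha\Phi_k$ is admissible provided

$$
16\epsilon\lambda\sqrt k\le L,\qquad \epsilon\max\{128k^2,\,32\lambda^2k\}\le K. \tag{9}
$$

At the unit vector $w^\circ=k^{-1/2}\sum_iv_i$, every $h_i$ is negative, and $\lambda\omega_k(w^\circ)\le k\eta\sqrt k=k\delta/8$. On the other hand, $\Phi_k\ge h_k-\mu/2$, which is at least $k\delta-\delta/4$ wherever $\langle v_k,w\rangle\le\eta$. Hence

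$$
\langle v_k,w\rangle\le\eta\quad\Longrightarrow\quad F(w)-\min_WF\ge\frac{\alpha k\delta}2=4\epsilon. \tag{10}
$$

### E.2 Which queries reveal a new direction

Call $w$ *$j$-generic* if $|\langle v_i,w\rangle|\le\eta\|P_jw\|$ for all $i>j$. Call it *$j$-aligned* if $\langle v_j,w\rangle>\gamma\|P_{j-1}w\|$.

**Lemma 7.** *Let $1\le j<k$. If $w$ is $j$-generic and not $j$-aligned, then $\nabla\Phi_k(w)=\nabla\Phi_j(w)$.*

*Proof.* Let $y$ be the minimizer defining $\Phi_j(w)$, so that $g=\nabla\Phi_j(w)=(w-y)/\mu$ belongs to $\partial\phi_j(y)$. By uniqueness, $y$ is fixed by every orthogonal map that fixes $v_1,\dots,v_j$ and $w$. Thus $P_jy$ and $P_jg$ are multiples of $P_jw$, and both $y$ and $g$ are $j$-generic.

Write $g=\pi_0\lambda u-\sum_{i\le j}\pi_iv_i$. Here $\pi$ is a probability vector supported on the pieces of $\phi_j$ that are active at $y$, and $u$ attains the maximum in $\omega_j(y)$. If $\pi_0>0$, then $P_ju$ is a multiple of $P_jg$. In that case $u$ is $j$-generic, and so it is feasible in the definition of $\omega_k$. Consequently, the affine function

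$$
\pi_0\lambda\langle u,\cdot\rangle+\sum_{i\le j}\pi_ih_i
$$

lies below $\phi_k$, has gradient $g$, and equals $\phi_j(y)$ at $y$.

Suppose that $h_i(y)\le\phi_j(y)$ for every $i>j$. Since $\omega_k\le\omega_j$, we then have $\phi_k(y)\le\phi_j(y)$. The affine function above touches $\phi_k$ at $y$, so $g\in\partial\phi_k(y)$. This gives $\nabla\Phi_k(w)=g$.

It remains to exclude $h_i(y)>\phi_j(y)$ for some $i>j$. If this holds, then $\omega_j(y)\ge\|P_jy\|$ implies

$$
\lambda\|P_jy\|<h_i(y)\le2k\delta+\eta\|P_jy\|,
$$

and so $\|P_jy\|\le4k\delta/\lambda$. Moreover, $h_i(y)>h_j(y)$ gives

$$
\langle v_j,y\rangle\ge\delta-\eta\|P_jy\|\ge\frac{3\delta}4.
$$

Now $w=y+\mu g$, with $|\langle v_j,g\rangle|\le1$ and $\|g\|\le\lambda$. Therefore $\langle v_j,w\rangle\ge\delta/2$ and $\|P_jw\|\le5k\delta/\lambda$. It follows that

$$
\|P_{j-1}w\|\le\sqrt{1+100k^2/\lambda^2}\,\langle v_j,w\rangle<\frac{\langle v_j,w\rangle}\gamma.
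$$

Thus $w$ is $j$-aligned, a contradiction. ∎

### E.3 The time needed for each direction

Let $f(w,x)=F(w)+\langle x,w\rangle$, with $x\sim\mathcal N(0,\sigma^2I/d)$.

**Lemma 8.** *Let $\theta\ge1$ be an integer. Suppose that $d\ge Ck^4\ln(nb\theta k)$ and*

$$
(\theta-1)B\le\frac{d\gamma^2}{32},\qquad \theta k^3\le\frac S{80^3}. \tag{11}
$$

*Then, with probability at least $0.9$, any given protocol either runs for more than $(k-1)\theta$ epochs or has error at least $4\epsilon$. If $\theta=b=1$, this holds without (11), even with exact gradients and unlimited communication.*

*Proof.* Divide the first $(k-1)\theta$ epochs into windows of $\theta$ epochs. Consider a modified run with the same noise and protocol randomness, in which queries in window $j$ are answered using $\alpha\Phi_j$ instead of $F$. We show that, with probability at least $0.9$, the following holds for all $j$: every query in window $j$ is $j$-generic and not $j$-aligned.

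We use the spherical cap bound (Ball, 1997, Lemma 2.2). If $v$ is uniform on the unit sphere of $\mathbb R^p$ and $u$ is fixed, then $\Pr(\langle v,u\rangle>a\|u\|)\le e^{-pa^2/2}$ for $0\le a<1$. In our applications, $p\ge d-k\ge d/2$.

*Genericity.* A query in window $j$ is determined by $v_1,\dots,v_j$, the noise and the protocol randomness. Given these, each later $v_i$ is uniform on the unit sphere of the range of $P_j$. Similarly, an output produced within these windows is determined without $v_k$. Thus, except with probability

$$
2k(nb\theta k+1)e^{-d\eta^2/4}, \tag{12}
$$

all queries are generic and any such output satisfies $\langle v_k,\hat w\rangle\le\eta$.

*Alignment.* Fix a node and a window $j$. Condition on $v_1,\dots,v_{j-1}$, the protocol randomness and the noise in earlier windows. This fixes the node's state at the start of the window, while $v_j$ remains uniform.

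Before its last compute phase in the window, the node receives $(\theta-1)B$ further bits. Fix a possible value of this string. Run the node in isolation with these bits, its own noise, and gradients of $\alpha\Phi_j$. If the modified run contains an aligned query by this node, then so does one of these isolated runs.

For a fixed string, let $\mathsf P$ be the joint law of $v_j$ and the node's at most $\theta b$ answers. Let $\mathsf Q$ be the corresponding law when the answers are pure noise. Under $\mathsf Q$ the queries are independent of $v_j$, so

$$
\mathsf Q(\text{some query is }j\text{-aligned})\le\theta b\,e^{-d\gamma^2/4}.
$$

Under $\mathsf P$, each answer has conditional mean of norm at most $\alpha\lambda$. Under $\mathsf Q$, its Gaussian likelihood ratio therefore has conditional second moment at most $\exp(d\alpha^2\lambda^2/\sigma^2)$. Iterating and using (11), we obtain

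$$
\mathbb E_{\mathsf Q}\Big(\frac{d\mathsf P}{d\mathsf Q}\Big)^2
\le\exp\Big(\frac{\theta bd\alpha^2\lambda^2}{\sigma^2}\Big)
=\exp\Big(256\cdot121\,\frac{\theta k^3}S\,d\gamma^2\Big)\le e^{d\gamma^2/16}.
$$

Apply Cauchy–Schwarz, and take a union bound over strings, nodes and windows. The probability of any aligned query is at most

$$
nk\,2^{(\theta-1)B}\sqrt{\theta b}\;e^{d\gamma^2/32-d\gamma^2/8}
\le nk\sqrt{\theta b}\;e^{-d\gamma^2/16}. \tag{13}
$$

If $\theta=b=1$, the node's only query is already fixed by the conditioning. Then (13) follows directly from the cap bound, whatever the noise and the communication.

The assumption on $d$ makes the sum of (12) and (13) at most $0.1$. Outside these events, Lemma 7 and induction over the queries show that the real and modified runs agree throughout the windows. Equation (10) completes the proof. ∎

### E.4 Choice of parameters

An $\epsilon$-accurate protocol has error at least $4\epsilon$ with probability at most $1/4$. Whenever (9) and Lemma 8 apply, averaging over the random instance therefore gives

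$$
\tau\ge0.65\,(k-1)\theta.
$$

In each case below, $2\le k\le R$ and $\theta\le\rho$, so the dimension condition of Lemma 8 holds.

*Part 1.* Take

$$
\lambda=k,\qquad \theta=\Big\lceil\frac\rho{3872}\Big\rceil,\qquad
k=\Big\lfloor\min\Big\{\frac V7,\frac{(S/\rho)^{1/3}}{80}\Big\}\Big\rfloor.
$$

The bound $k\le V/7$ gives (9). Since $\gamma=1/11$ and $\theta=\lceil d/(3872B)\rceil\le\rho$, both conditions in (11) hold.

*Part 2.* Take $\lambda=\theta=1$ and $k=\lfloor R/256\rfloor$. Then (9) holds. Condition (11) holds if $S\ge R^3$, and is unnecessary if $b=1$.

*Part 3.* Take $\lambda=1$ and $k=\lfloor\min\{R,S\}/256\rfloor$. Following Woodworth et al. (2021), we use noise that hides most gradients. Let $f(w,x)=xF(w)$, where $x=b$ with probability $1/b$ and $x=0$ otherwise. The gradient variance is at most $b\alpha^2\le\sigma^2$.

A node draws at least $\ell$ nonzero samples in a given epoch with probability at most $1/\ell!$. So for some $\ell=O(\ln(nR))$, with probability at least $0.95$, no node draws more than $\ell$ nonzero samples in any of the first $k$ epochs.

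Condition on samples with this property. They are independent of $v_1,\dots,v_k$. Each of these epochs can now be simulated by $\ell$ epochs with one exact gradient per node. By the last statement of Lemma 8, the original protocol runs for more than $\lfloor(k-1)/\ell\rfloor$ epochs with probability at least $0.85-0.25=0.6$. Hence $\tau\ge0.6\,k/\ell$. ∎
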